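# The Critical Rotation Rate of the Discrete Variational Attitude Estimator with Gyro Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, the variational estimator of attitude and gyro bias is stable for every motion of the rigid body. This work determines how fast the body may rotate before its discretization, with sampling period $h$, loses stability. For every choice of gains, the critical rate is of exact order $h^{-2/5}$, far below the aliasing rate $\pi/h$. Below an explicit multiple of $h^{-2/5}$, the estimates converge for every motion and for almost all initial errors in a prescribed bounded set. Above a second explicit multiple, a periodic rotation about a fixed axis amplifies arbitrarily small bias errors, although the measurements are free of noise. For nearly isotropic gains, the resulting bounds on the critical rate differ by a factor close to $5/2$. The sampled nonlinear complementary filter has the same instability, with critical rate of order $h^{-2/3}$. Steady spins do not reveal it, and one additional term in the bias update removes it at these rates.

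## 1. Introduction

Attitude estimators on spinning spacecraft and agile vehicles must learn the bias of their rate gyros from sampled data while the body turns quickly. The variational attitude estimator of Izadi and Sanyal [2] was extended to a constant gyro bias in [1]. Its error energy is nonincreasing in continuous time, and [1] states without proof that its discretization inherits this stability. This paper asks how fast the body may rotate before that statement fails. An obvious candidate is $\pi/h$, since below this rate two consecutive perfect samples determine the bias. The answer is much smaller. The following are established as $h\to0$:

1. The discrete estimator converges for all motions up to rates of order $h^{-2/5}$.
2. No choice of gains improves this exponent.
3. The corresponding exponent for the complementary filter of [3] is $2/3$.
4. Both estimators tolerate rates of strictly higher order if the spin is steady, or if the bias update is corrected.

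Estimation of attitude and gyro bias is well understood in continuous time. Almost global convergence of the complementary filter is treated in [3], and its uniform version in [4]. Globally convergent designs appear in [5], [6], and scalar measurements are treated in [7]. In discrete time and without bias, Barrau and Bonnabel [8] prove almost global convergence, and Khosravian et al. [9] prove local exponential convergence from a single direction. General results on sampled observers [10] give practical convergence for sufficiently small $h$. These works do not determine how the admissible sampling period scales with the rotation rate when a bias is estimated, and no earlier result of this kind is known to the author.

The closest precedent for the instability is in adaptive control, where high-frequency signals and unmodeled dynamics can destabilize a parameter update [11]. Such effects have been analyzed by averaging [12], [13], which is also used here. The cause in the present case is a quadrature error, which becomes dominant when the angular velocity varies within a revolution. Two other standard devices are used below: cross terms that make an energy function strictly decreasing, as in [4], [5], and indefinite quadratic forms on differences of solutions, as in [14].

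Section 2 gives the measurement model. Section 3 states the two estimators and derives their energy balance. Stability and convergence are proved in Section 4, and instability in Section 5. Section 6 combines these results into bounds on the critical rate, and Section 7 concludes.

## 2. Measurement Model

Let $R_i\in\mathrm{SO}(3)$ be the attitude at time $ih$. A *motion of rate at most $W$* and its gyro measurements are given by
$$
R_{i+1}=R_i\exp(h\Omega_i^\times),\qquad |\Omega_i|\le W,\qquad \Omega_i^m=\Omega_i+\beta, \tag{1}
$$
where $\beta$ is constant and $x^\times y=x\times y$. Direction measurements enter the estimator of [1] through a matrix $L_i$, which equals $KR_i$ in the absence of noise. The matrix $K$ is formed from the known inertial directions and their weights. It is taken to be constant, symmetric and positive definite, with distinct eigenvalues. In this model, a correctly initialized estimator remains exact at all times.

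The attitude error is $X=\hat RR^{\mathsf T}$, and its potential energy is
$$
\mathcal U(X)=\Phi\big(\operatorname{tr}(K(I-X))\big),
$$
where $\Phi$ is smooth, $\Phi(0)=0$ and $\Phi'>0$. Define $g(X)\in\mathbb R^3$ and $G(X)\in\mathbb R^{3\times3}$ by
$$
\tfrac{d}{dt}\Big|_{0}\mathcal U(e^{tx^\times}X)=g(X)^{\mathsf T}x,\qquad
\tfrac{d}{dt}\Big|_{0}g(e^{tx^\times}X)=G(X)x .
$$
The critical points of $\mathcal U$ are $I$ and the three half turns about the eigenvectors of $K$ [2], [3]. At these points, $G=\Phi'\cdot(\operatorname{tr}(KX)I-KX)$ is symmetric and invertible. The matrix $H=G(I)$ is positive definite, while $G$ has a negative eigenvalue at each half turn. It follows that $|g|^2=O(\mathcal U)$, and that any smooth function vanishing at the critical points is $O(|g|)$. In particular, $G-G^{\mathsf T}=O(|g|)$.

The innovation computed from the measurements is
$$
s_i=\Phi'\cdot\operatorname{vex}(L_i^{\mathsf T}\hat R_i-\hat R_i^{\mathsf T}L_i)=\hat R_i^{\mathsf T}g(X_i),
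$$
where $\operatorname{vex}$ is the inverse of $(\cdot)^\times$.

## 3. Discrete-Time Estimator and Its Energy Balance

Let $m>0$, and let $D$ and $P$ be symmetric positive definite. The discrete variational estimator of [1] is
$$
\hat R_{i+1}=\hat R_i\exp(h\hat\Omega_i^\times),\qquad \hat\Omega_i=\Omega_i^m-\omega_i-\hat\beta_i, \tag{2}
$$
$$
\hat\beta_{i+1}=\hat\beta_i+hP^{-1}s_i, \tag{3}
$$
$$
m\omega_{i+1}=\exp(-h\hat\Omega_{i+1}^\times)\{(mI-hD)\omega_i+hs_{i+1}\}. \tag{4}
$$
For bounded errors and small $h$, the contraction principle shows that (4) determines $\omega_{i+1}$ uniquely and smoothly. Setting $m=0$ and replacing (4) by
$$
\omega_i=D^{-1}s_i \tag{5}
$$
gives the sampled complementary filter. The two schemes are treated together, with **$r=2$ for (2)–(4)** and **$r=1$ for (2), (3), (5)**. The following corrected form of (3) is also considered:
$$
\hat\beta_{i+1}=\hat\beta_i+hP^{-1}\Big(I-\tfrac{h^2}{12}(\hat\Omega_i^\times)^2\Big)s_i . \tag{6}
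$$

Let $b=\beta-\hat\beta$ and $B=\hat R^{\mathsf T}G(X)\hat R$, and define
$$
V=\mathcal U(X)+\tfrac m2|\omega|^2+\tfrac12b^{\mathsf T}Pb,
$$
$$
n=|b|+W|s|+W^r|\omega|,\qquad \varepsilon=W^{-1}+hW^{(2r+2)/3}.
$$
The gains and a bound on $V$ are fixed. The symbols $O$ and $o$ refer to $\varepsilon\to0$, uniformly in the state, the motion and $i$. Since $W$ is only an upper bound, taking it large does not exclude slow motions. Unindexed quantities are evaluated at step $i$, and $\Delta f=f_{i+1}-f_i$.

A term is called *negligible* if it is $o(hW^{-2r}n^2)$, and $\doteq$ denotes equality up to negligible terms. Since $hW^r\le\varepsilon$ and $h^3W^{2r+2}\le\varepsilon^3$, terms of the orders
$$
h^2W^{-r}n^2,\qquad h^3n^2,\qquad h^4W^2n^2
$$
are negligible.

**Proposition 3.1.** *Let $E=V-\frac h2s^{\mathsf T}b+\frac{h^2}{8}b^{\mathsf T}Bb$. Then*
$$
\Delta E\doteq-h\,\omega^{\mathsf T}D\omega-\tfrac{h^3}{12}\,s^{\mathsf T}(\Omega^\times)^2b, \tag{7}
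$$
$$
\Delta\mathcal U=hs^{\mathsf T}b+o(hW^{-1}n^2), \tag{8}
$$
$$
h^2\Delta\big(s^{\mathsf T}\Omega^\times b-\tfrac12b^{\mathsf T}Bb\big)\doteq h^3s^{\mathsf T}(\Omega^\times)^2b+h^2s_{i+1}^{\mathsf T}(\Delta\Omega)^\times b_{i+1}. \tag{9}
$$
*If (6) replaces (3), then (7) holds without its last term.*

*Proof:* For $0\le t\le h$, put $R(t)=R_ie^{t\Omega^\times}$ and $\hat R(t)=\hat R_ie^{t\hat\Omega^\times}$. Define $X(t)$, $s(t)$ and $B(t)$ accordingly. With the constant vector $v=\hat\Omega-\Omega=b-\omega$, one has $\dot X=(\hat Rv)^\times X$. Hence
$$
\dot{\mathcal U}=v^{\mathsf T}s,\qquad \dot s=-\hat\Omega^\times s+Bv,\qquad \dot B=B\hat\Omega^\times-\hat\Omega^\times B+O(|v|).
$$
As $|s(t)|\le|s_i|+O(h|v|)$, the $j$th derivative of $s$ is $O(W^{j-1}n)$ for $0\le j\le3$. This gives (8). Differentiating again,
$$
\ddot s=(\hat\Omega^\times)^2s+(B\hat\Omega^\times-2\hat\Omega^\times B)v+O(|v|^2).
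$$
Now use $|v|=O(1)$, $B-B^{\mathsf T}=O(n/W)$ and $|\omega|\le n/W$ to obtain
$$
v^{\mathsf T}\ddot s=s(t)^{\mathsf T}(\Omega^\times)^2b+\tfrac32b^{\mathsf T}\dot Bb+O(n^2), \tag{10}
$$
$$
\dot s^{\mathsf T}\Omega^\times b=s(t)^{\mathsf T}(\Omega^\times)^2b+\tfrac12b^{\mathsf T}\dot Bb+O(n^2). \tag{11}
$$
The first term on each right side has integral $hs_i^{\mathsf T}(\Omega^\times)^2b+O(h^2W^2n^2)$. Since $\Delta b=O(hn/W)$, the integral of $b^{\mathsf T}\dot Bb$ is $\Delta(b^{\mathsf T}Bb)+O(hn^2)$. Integrating (11) and applying the product rule for differences proves (9).

The trapezoidal rule with its first correction gives
$$
\Delta\mathcal U=\tfrac h2v^{\mathsf T}(s_i+s_{i+1})-\tfrac{h^2}{12}\int_0^hv^{\mathsf T}\ddot s\,dt+O(h^4W^2n^2).
$$
By (10), therefore,
$$
\Delta\big(\mathcal U+\tfrac{h^2}8b^{\mathsf T}Bb\big)\doteq\tfrac h2(b-\omega)^{\mathsf T}(s_i+s_{i+1})-\tfrac{h^3}{12}s^{\mathsf T}(\Omega^\times)^2b. \tag{12}
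$$
Equation (3) gives
$$
\Delta\big(\tfrac12b^{\mathsf T}Pb-\tfrac h2s^{\mathsf T}b\big)=-\tfrac h2b^{\mathsf T}(s_i+s_{i+1})+O(h^2W^{-2}n^2). \tag{13}
$$
Taking norms in (4), or using (5), and noting that $\Delta s=O(hn)$, one finds
$$
\Delta\big(\tfrac m2|\omega|^2\big)=\tfrac h2\omega^{\mathsf T}(s_i+s_{i+1})-h\omega^{\mathsf T}D\omega+O(h^2W^{-r}n^2). \tag{14}
$$
The sum of (12)–(14) is (7). With (6), the right side of (13) gains the term $\frac{h^3}{12}s^{\mathsf T}(\hat\Omega^\times)^2b$. This cancels the last term of (12) up to $O(h^3n^2)$. $\square$

Identity (7) indicates where the exponents come from. A bias error rotating at rate $W$ produces $|s|\sim|b|/W$ and $|\omega|\sim|b|/W^r$. The two terms in (7) are then comparable when $h^2W^{2r+1}$ is of order one. The next two sections prove that this is the threshold.

## 4. Stability and Convergence Below the Critical Rate

Let $\delta_-$ and $\delta_+$ be the smallest and largest eigenvalues of $D/m^2$ when $r=2$, and of $D^{-1}$ when $r=1$. Fix any $\bar V>0$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest absolute values of eigenvalues of $G$ over the critical points with $\mathcal U\le\bar V$. Define
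$$
\kappa_-=\delta_-\lambda_-(\lambda_-/\lambda_+)^{2r-2}.
$$
Choose $\bar V'>\bar V$ so that $(\bar V,\bar V']$ contains no critical value of $\mathcal U$.

### 4.1 Stability of the Discrete Estimator

**Theorem 4.1.** *Fix $0<\kappa<\kappa_-$. Assume that $\varepsilon$ is sufficiently small, depending only on $\kappa$, $\bar V$ and the gains, and that one of the following holds:*

*(a) $h^2W^{2r+1}\le24\kappa$;*

*(b) $|\Omega_{i+1}-\Omega_i|\le hA$ for all $i$, where $h^2AW^{2r-1}\le12\kappa$;*

*(c) the bias update is (6).*

*Then, for every motion of rate at most $W$, there are smooth functions $F_i=(1+o(1))V$ of the errors such that*
$$
\Delta F\le-\sigma_0hW^{-2r}n^2\qquad\text{whenever }V_i\le\bar V'. \tag{15}
$$
*Here $\sigma_0>0$ is independent of $h$, $W$ and the motion. In particular, zero error is uniformly locally exponentially stable.*

*Proof:* In case (a), put $E'=E-\frac{h^2W^2}{24}\mathcal U$. By (7) and (8),
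$$
\Delta E'\doteq-h\omega^{\mathsf T}D\omega-\tfrac{h^3}{12}s^{\mathsf T}\big((\Omega^\times)^2+\tfrac12W^2I\big)b,
$$
and the matrix in parentheses has norm at most $W^2/2$. In case (b), put $E'=E+\frac{h^2}{12}(s^{\mathsf T}\Omega^\times b-\frac12b^{\mathsf T}Bb)$ and use (9). In case (c), put $E'=E$. In all three cases, up to negligible terms,
$$
\Delta E'\le-h\omega^{\mathsf T}D\omega+\kappa hW^{1-2r}|s||b|.
$$
Set $x_0=|b|$, $x_1=W|s|/\lambda_-$ and, for $r=2$, $x_2=m\lambda_+W^2|\omega|/\lambda_-^2$. Then $\sum_{j=0}^rx_j^2$ is comparable to $n^2$, and
$$
\Delta E'\le h\lambda_-W^{-2r}\big[\kappa x_0x_1-\kappa_-x_r^2+o(n^2)\big]. \tag{16}
$$

Cross terms are constructed next. By a partition of unity, choose a smooth matrix function $M(X)$ with $\|M\|\le1/\lambda_-$ that equals $G^{-1}$ at each critical point with $\mathcal U\le\bar V$. Put $\vartheta=Mg$. On $\{\mathcal U\le\bar V'\}$, the derivative of $\vartheta$, defined as for $g$, is $I+O(|g|)$. On this set one also has $\|G\|\le\lambda_++O(|g|)$. Since $\hat R(t)v=\hat R_ib+o(n)$ and $|g||b|=O(n/W)$,
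$$
\Delta\vartheta=h(\hat Rb+o(n)),\qquad |\Delta g|\le h(\lambda_+|b|+o(n)),\qquad |\Delta(\hat Rb)|\le hW(|b|+o(n)).
$$
Thus $\chi_1=2\vartheta^{\mathsf T}\hat Rb$ satisfies
$$
\Delta\chi_1\ge2h\big[x_0^2-x_0x_1+o(n^2)\big]\ge h\big[x_0^2-x_1^2+o(n^2)\big]. \tag{17}
$$

For $r=2$, let $\mu_i=\hat R_{i+1}\omega_i$. Multiplying (4) by $\hat R_{i+2}$ gives
$$
m\Delta\mu=h(g_{i+1}-\hat R_{i+1}D\omega).
$$
Therefore $\psi=2mW^2\lambda_-^{-2}g^{\mathsf T}\mu$ satisfies $\Delta\psi\ge2h[x_1^2-x_0x_2+o(n^2)]$. With $\chi_2=\chi_1+\psi$, this yields
$$
\Delta\chi_2\ge h\big[x_1^2-x_2^2+o(n^2)\big]. \tag{18}
$$
For $r=1$, put $\chi_2=0$.

Let $\eta=(\kappa_--\kappa)/3$ and
$$
F=E'-\lambda_-W^{-2r}\big[(\tfrac\kappa2+\eta)\chi_1+(\kappa+2\eta)\chi_2\big].
$$
Inequalities (16)–(18) and $2x_0x_1\le x_0^2+x_1^2$ give
$$
\Delta F\le-h\lambda_-W^{-2r}\Big[\eta\sum_{j=0}^rx_j^2+o(n^2)\Big],
$$
which proves (15). Every term of $F-V$ is $o(1)$ times a quantity bounded by $\mathcal U+|s|^2+|\omega|^2+|b|^2=O(V)$. Hence $F=(1+o(1))V$. Near zero error one has $V=O(n^2)$, so (15) gives exponential stability. $\square$

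### 4.2 Domain of Convergence of the Discrete Estimator

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, fix any admissible motion. Then $(X_i,\omega_i,b_i)\to(I,0,0)$ for almost every initial error with $V_0\le\bar V$.*

*Proof:* By induction, $F_i\le F_0$ and $V_i\le(1+o(1))\bar V<\bar V'$. Summing (15) shows that $n_i\to0$. Hence $X_i$ approaches the finite critical set with increments tending to zero, and it converges to one critical point $X_*$.

Suppose that $X_*\ne I$. Write $X=\exp(\theta^\times)X_*$ and $z=(\theta,\omega,b)$, omitting $\omega$ when $r=1$. Let $\mathcal T_i$ be the step map in these coordinates, so that $\mathcal T_i(0)=0$. The function $F_i$ has no linear part at $0$, and $F_i(0)$ does not depend on $i$. Let $q_i$ be its quadratic part. Comparing second-order terms in (15) gives
$$
q_{i+1}(\mathcal T_i'(0)z)\le q_i(z)-2\sigma_1|z|^2
$$
for some $\sigma_1>0$ independent of $i$.

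For fixed $h$ and $W$, the forms $q_i$ and the first two derivatives of $\mathcal T_i$ are bounded uniformly in $i$, because $(R_i,\Omega_i,\Omega_{i+1})$ ranges over a compact set. There is therefore a ball about $0$ on which
$$
q_{i+1}(\mathcal T_iz-\mathcal T_iz')\le q_i(z-z')-\sigma_1|z-z'|^2 .
$$

Let $\mathcal S_j$ be the set of states at step $j$ whose solutions stay in this ball and tend to $0$. For two such solutions, $q_i(z_i-z_i')$ is nonincreasing and tends to zero. Thus $q_j(z_j-z_j')\ge0$.

Now let $u$ have as its $\theta$ component an eigenvector of $G(X_*)$ with negative eigenvalue, and let its other components vanish. When $\omega=b=0$ for $r=2$, or $b=0$ for $r=1$, the function $F_j$ is a positive multiple of $\mathcal U$. Hence $q_j(u)<0$. Each line parallel to $u$ therefore meets the Borel set $\mathcal S_j$ at most once, and $\mathcal S_j$ has measure zero by Fubini's theorem.

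Since $hW$ is small, the step maps are $C^1$-close to the identity on $\{V<\bar V'\}$. They are local diffeomorphisms there, so preimages of null sets are null. Taking the union over $j$ and over the half turns $X_*$ completes the proof. $\square$

## 5. Instability Above the Critical Rate

### 5.1 A Destabilizing Motion

The motion used below repeats a cycle consisting of a rest, an eighth of a turn backward, and three eighths of a turn forward. Let $a(\tau)$ have period $\ell=5\pi/4$ and take the values
$$
0,\ -1,\ 1,\ 1,\ 1
$$
on five consecutive intervals of length $\pi/4$, starting at $\tau=0$. Put $\phi(\tau)=\int_0^\tau a$, so that $\phi(\tau+\ell)=\phi(\tau)+\pi/2$.

Identify the plane $\Pi=e_3^\perp$ with $\mathbb C$, with imaginary unit $\mathrm j$, and let complex numbers act on $\Pi$ by multiplication. Put $Y_0=e^{\mathrm j\phi}$. Let $Y_1$ and $Y_2$ be the unique functions with
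$$
Y_1'=Y_0,\qquad Y_2'=Y_1,\qquad Y_l(\tau+\ell)=\mathrm jY_l(\tau).
$$
Write $\langle\cdot\rangle$ for the mean over a half turn, $0\le\tau\le2\ell$.

**Proposition 5.1.** *Suppose that $e_3$ is an eigenvector of $H$, and let $\bar\lambda$ be the mean of the two eigenvalues of $H$ on $\Pi$. For $c\in\Pi$ and $l=1,2$,*
$$
\langle a^2c^{\mathsf T}Y_0^{\mathsf T}HY_1c\rangle=\tfrac15\bar\lambda|c|^2,\qquad
\langle|HY_lc|^2\rangle\le(\tfrac52)^{2l}\|H\|\bar\lambda|c|^2. \tag{19}
$$
*Moreover, $\langle Y_0^{\mathsf T}HY_1\rangle$ is skew-symmetric, and $\langle Y_0^{\mathsf T}HY_2\rangle$ is a real multiple of the identity on $\Pi$.*

*Proof:* Any symmetric map $S$ of $\Pi$ satisfies $S+\mathrm j^{\mathsf T}S\mathrm j=(\operatorname{tr}S)I$. Pairing $\tau$ with $\tau+\ell$ therefore replaces $H$ and $H^2$, in each mean, by half their traces on $\Pi$.

Direct integration gives
$$
(\mathrm j-1)Y_1(0)=\int_0^\ell Y_0\,d\tau=\tfrac\pi4+(\sqrt2+1)+(\sqrt2-1)\mathrm j,
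$$
so $\operatorname{Re}Y_1(0)=-1-\pi/8$. During the rest, $(\frac12|Y_1|^2)'=\tau-1-\pi/8$, whose integral is $-\pi/4$. Since $|Y_1|$ has period $\ell$ and $a^2=1$ outside the rest,
$$
\langle a^2(\tfrac12|Y_1|^2)'\rangle=\frac{\pi/4}{\ell}=\frac15 .
$$
This proves the first formula.

The Fourier frequencies of $Y_0$, $Y_1$ and $Y_2$ lie in $\frac25+\frac85\mathbb Z$. Parseval's identity gives $\langle|Y_l|^2\rangle\le(5/2)^{2l}$, which proves the second formula. Finally, $\langle(Y_1^{\mathsf T}HY_1)'\rangle=0$, and integration by parts gives $\langle Y_0^{\mathsf T}HY_2\rangle=-\bar\lambda\langle|Y_1|^2\rangle I$. $\square$

### 5.2 Growth of the Bias Error

Define $\kappa_+=(5/2)^{2r+1}\delta_+\|H\|$. The next result concerns the full nonlinear estimator with the bias update (3).

**Theorem 5.2.** *Fix $\kappa>\kappa_+$. There is $b_*>0$ such that, for every sufficiently small $h$, some periodic rotation about a fixed axis, of rate $W$ with $h^2W^{2r+1}\le24\kappa$, has the following property. If $\hat R_0=R_0$, $\omega_0=0$, and $b_0$ is any nonzero vector perpendicular to the axis, then $|b_i|>b_*$ for some $i$.*

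*If $r=1$, or if $P$ has a repeated eigenvalue, then $b_*$ may be prescribed arbitrarily large, with the bound on $h$ depending on $b_*$.*

*Proof:* Choose the inertial and body frames so that $e_3$ is an eigenvector of $K$ and of $P$, respectively, and write $Pe_3=pe_3$. If $P$ has a repeated eigenvalue, arrange that $P$ is scalar on $\Pi$.

Let $W=\pi/(4kh)$, where $k$ is the least positive integer with $h^2W^{2r+1}\le24\kappa$. As $h\to0$, one has $h^2W^{2r+1}\to24\kappa$ and $\varepsilon\to0$. Put
$$
\tau_i=ihW,\qquad R_i=\exp(\phi(\tau_i)e_3^\times),\qquad \Omega_i=Wa(\tau_i)e_3,
$$
with $a$ right-continuous. Since $a$ is constant on each step, (1) holds. A half turn takes $N=10k$ steps and time $T=5\pi/(2W)$.

The matrix $Z=\operatorname{diag}(-1,-1,1)$ commutes with $K$, and $R_{i+N}=ZR_i$. Hence, if $(X_i,\omega_i,b_i)$ is a solution, so is the *shifted solution* $(ZX_{i+N}Z,\omega_{i+N},b_{i+N})$.

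Assume, for a contradiction, that $|b_i|\le b_*$ for all $i$.

*Step 1: Scaled equations.* Write $X_i=\exp(\theta_i^\times)$ and introduce $(\xi,\nu,\rho,c)$ by
$$
b_i=c_i+W^{-1}\rho_ie_3,\quad c_i\in\Pi,\qquad W\theta_i=Y_1(\tau_i)c_i+\xi_i,\qquad \nu_i=WR_{i+1}\omega_i .
$$
In this step, $o(1)$ denotes a function of the scaled state that vanishes at the origin and tends to zero in $C^1$ on bounded sets, uniformly in $i$. Thus
$$
Ws=R^{\mathsf T}H(Y_1c+\xi)+o(1).
$$

Within a step, $\dot X=X(Rv)^\times$. The rotation vector equation [15] gives $\dot\theta=(I+\frac12\theta^\times+O(|\theta|^2))Rv$. The only large term of $W\dot\theta$ is $WY_0c_i$, which is exactly the time derivative of $Y_1c_i$. Together with (3), this gives
$$
\begin{aligned}
\Delta\xi&=h\big[\rho e_3-\nu+\tfrac12(Y_1c+\xi)\times Y_0c+o(1)\big],\\
p\,\Delta\rho&=-h\big[e_3^{\mathsf T}H\xi+o(1)\big],\\
P\Delta c&=-hW^{-1}\big[Y_0^{\mathsf T}H(Y_1c+\xi_\Pi)+o(1)\big],
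\end{aligned} \tag{20}
$$
where $\xi_\Pi$ is the component of $\xi$ in $\Pi$.

For $r=1$, $\nu=RD^{-1}R^{\mathsf T}H(Y_1c+\xi)+o(1)$. For $r=2$, multiply (4) by $WR_{i+2}$ and use $R_{i+2}\exp(-h\hat\Omega_{i+1}^\times)R_{i+1}^{\mathsf T}=X_{i+2}^{\mathsf T}X_{i+1}$. The result is
$$
m\Delta\nu=h\big[H(Y_1c+\xi)-RDR^{\mathsf T}\nu-m(Y_0c)\times\nu+o(1)\big]. \tag{21}
$$

Average the brackets in the equations for $\xi$, $\nu$ and $\rho$ over a full turn. The means of $Y_0$ and $Y_1$ vanish. The mean of $\frac12Y_1c\times Y_0c$ is $\alpha|c|^2e_3$ for a constant $\alpha$. The mean of $RD^{-1}R^{\mathsf T}HY_1c$ is fixed by $Z$, so it is parallel to $e_3$. Therefore $c$ enters the averaged equations only through a term $\varpi(c)e_3$ in the equation for $\xi$. Here $\varpi$ is a polynomial with $\varpi(0)=0$, and $\varpi(c)=\alpha|c|^2$ when $r=2$.

Put $\tilde\rho=\rho+\varpi(c)$ and $y=(\xi,\nu,\tilde\rho)$, omitting $\nu$ when $r=1$. The averaged system $\dot y=\mathcal Ay$ is
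$$
\dot\xi=\tilde\rho e_3-\nu,\qquad p\dot{\tilde\rho}=-e_3^{\mathsf T}H\xi,\qquad m\dot\nu=H\xi-\bar D\nu,
$$
with $\bar D$ constant and positive definite. The last equation is algebraic when $r=1$. The function $\xi^{\mathsf T}H\xi+m|\nu|^2+p\tilde\rho^2$ has derivative $-2\nu^{\mathsf T}\bar D\nu$, and $\nu\equiv0$ forces $\xi=0$ and $\tilde\rho=0$. Hence $\mathcal A$ is Hurwitz.

Since $T\to0$, composing the $2N$ steps of a full turn gives a map
$$
y^+=(I+2T\mathcal A)y+T\,o(1),\qquad c^+=c+O\big(TW^{-1}(|y|+|c|)\big). \tag{22}
$$

*Step 2: Decay of transients.* Choose a Euclidean norm and $\sigma>0$ such that $\|I+2T\mathcal A\|\le1-4\sigma T$ for small $T$. By (22), two states in a fixed bounded set satisfy
$$
\|y^+-y'^+\|\le(1-3\sigma T)\|y-y'\|+o(T)|c-c'|. \tag{23}
$$
Initially, the ratio $u=\|y\|/|c|$ is bounded independently of $h$ and $b_0$. While it remains bounded, the state lies in a fixed bounded set and $|c^+|=(1+O(T/W))|c|$. Taking $(y',c')=0$ in (23) then gives
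$$
u^+\le(1-2\sigma T)u+o(T).
$$
Thus $u$ stays bounded, $c$ never vanishes, and eventually $u=o(1)$.

Next take $(y',c')$ to be the shifted solution. Then $y_i'=\mathcal Zy_{i+N}$, where $\mathcal Z$ applies $Z$ to $\xi$ and $\nu$ and fixes $\tilde\rho$. By (20), $|c-c'|=O(W^{-2}|c|)$. The ratio $\tilde u=\|y-y'\|/|c|$ therefore satisfies
$$
\tilde u^+\le(1-2\sigma T)\tilde u+o(TW^{-2}).
$$
Both arguments also apply starting from the shifted solution. For all sufficiently large multiples $i$ of $N$, it follows that
$$
y_i=o(|c_i|),\qquad y_{i+N}=\mathcal Zy_i+o(W^{-2}|c_i|). \tag{24}
$$

*Step 3: Dissipation in a half turn.* Take a half turn for which (24) holds. Using the shift, renumber its steps $0,\dots,N$, and write $c=c_0$. The symbol $\langle\cdot\rangle$ will also denote the mean over $0\le i<N$. For the functions in Proposition 5.1, the two means differ by $o(1)$. On this interval,
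$$
y_i=o(|c|),\qquad b_i=c+o(|c|),\qquad Ws_i=Y_0^{\mathsf T}HY_1c+o(|c|). \tag{25}
$$
Put $\zeta=0$ if $r=1$ or $P$ is scalar on $\Pi$. Otherwise assume $b_*\le1$ and put $\zeta=b_*$. In that case the constants below are independent of $b_*$. The claim is that $n_i=O(|c|)$ and
$$
W^{2r}\langle\omega^{\mathsf T}D\omega\rangle\le\delta_+\langle|HY_rc|^2\rangle+\big(O(\zeta)+o(1)\big)|c|^2. \tag{26}
$$
For $r=1$, this follows from (5) and (25).

Let $r=2$. By (21) and (25), the vector $m\nu_i-W^{-1}HY_2(\tau_i)c$ is constant on the interval up to $o(W^{-1}|c|)$. By (24) and $Y_2(\tau_N)=-Y_2(0)$, its component in $\Pi$ is $o(W^{-1}|c|)$. Hence, for some scalar $\bar\omega$,
$$
\omega_i=m^{-1}W^{-2}Y_0^{\mathsf T}HY_2c+\bar\omega e_3+o(W^{-2}|c|). \tag{27}
$$

To control $\bar\omega$, take the third component of (4). Use
$$
\exp(h\hat\Omega^\times)e_3=e_3+h(c\times e_3+o(1)),\qquad \Delta s=O(h|c|)=o(W^{-2}|c|),
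$$
and the exact relation $he_3^{\mathsf T}s=-pW^{-1}\Delta\rho$. Summing over the interval gives
$$
\langle e_3^{\mathsf T}D\omega\rangle=-\tfrac2{5\pi}\big[me_3^{\mathsf T}\nu+p\rho\big]_0^N+m(c\times e_3)^{\mathsf T}\langle\omega\rangle+o(|\bar\omega|+W^{-2}|c|). \tag{28}
$$
The middle term is $o(W^{-2}|c|)$ by (27), because $\langle Y_0^{\mathsf T}HY_2\rangle c$ is parallel to $c$. By (24), the bracket equals
$$
-p\alpha(|c_N|^2-|c_0|^2)+o(W^{-2}|c|).
$$
Equation (20) gives $|c_N|^2-|c_0|^2=O(W^{-2}|c|^2)$. When $P$ is scalar on $\Pi$, this improves to $o(W^{-2}|c|^2)$, because $\langle Y_0^{\mathsf T}HY_1\rangle$ is skew-symmetric. Thus (28) becomes
$$
\langle e_3^{\mathsf T}D\omega\rangle=O(\zeta W^{-2}|c|)+o(|\bar\omega|+W^{-2}|c|).
$$

By (27), the left side is $D_{33}\bar\omega+O(W^{-2}|c|)$. It follows that $\bar\omega=O(W^{-2}|c|)$, and so $n_i=O(|c|)$. The identity
$$
\langle\omega^{\mathsf T}D\omega\rangle=\big\langle(\omega-\bar\omega e_3)^{\mathsf T}D(\omega-\bar\omega e_3)\big\rangle+2\bar\omega\langle e_3^{\mathsf T}D\omega\rangle-D_{33}\bar\omega^2
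$$
now proves (26).

*Step 4: Energy gained in a half turn.* By (25) and (19),
$$
-\tfrac{h^2}{12}\langle s^{\mathsf T}(\Omega^\times)^2b\rangle=\tfrac{h^2W}{60}(\bar\lambda+o(1))|c|^2=W^{-2r}\big(\tfrac25\kappa\bar\lambda+o(1)\big)|c|^2 .
$$
By (19) again, $\delta_+\langle|HY_rc|^2\rangle\le\frac25\kappa_+\bar\lambda|c|^2$. Summing (7) and using (26) gives
$$
E_N-E_0\ge TW^{-2r}\Big[\tfrac25\bar\lambda(\kappa-\kappa_+)-O(\zeta)-o(1)\Big]|c|^2 .
$$
The bracket is bounded below by a positive constant when $h$ is small and, if $\zeta\ne0$, $b_*$ is small. By (25), $E$ is positive and comparable to $|c|^2$. It therefore grows geometrically from one half turn to the next, contradicting $|b_i|\le b_*$. $\square$

The jumps in $a$ are not essential. One may mollify $a$ and form the $Y_l$ from the piecewise linear interpolant of the sampled angle. The proof is then unchanged, except that $1/5$ in (19) is replaced by a number arbitrarily close to it.

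## 6. Size of the Critical Rate

Let $W_*(h)$ be the supremum of those $W$ for which zero error is Lyapunov stable under every motion of rate at most $W$, with the bias update (3).

**Theorem 6.1.** *Let $d_\pm$ and $\lambda_\pm$ be the extreme eigenvalues of $D$ and $H$. As $h\to0$, the variational estimator satisfies*
$$
\Big(\frac{24\,d_-\lambda_-^3}{m^2\lambda_+^2}\Big)^{1/5}-o(1)\;\le\;h^{2/5}W_*(h)\;\le\;\frac52\Big(\frac{24\,d_+\lambda_+}{m^2}\Big)^{1/5}+o(1),
$$
*and the complementary filter satisfies*
$$
\Big(\frac{24\lambda_-}{d_+}\Big)^{1/3}-o(1)\;\le\;h^{2/3}W_*(h)\;\le\;\frac52\Big(\frac{24\lambda_+}{d_-}\Big)^{1/3}+o(1).
$$

*Proof:* Choose $\bar V$ below the values of $\mathcal U$ at the half turns. If $h^2W^{2r+1}=24\kappa$, then $\varepsilon\to0$ as $h\to0$. Apply Theorem 4.1(a) with $\kappa\uparrow\kappa_-$ and Theorem 5.2 with $\kappa\downarrow\kappa_+$. $\square$

These bounds do not involve $P$, so no fixed choice of slow bias adaptation avoids the instability. For steady spins, case (b) of Theorem 4.1 applies with $A=0$. It gives convergence up to a constant multiple of $h^{-1/2}$ for the variational estimator, and of $h^{-3/4}$ for the complementary filter. An analysis at constant angular velocity therefore overestimates the critical rate by an unbounded factor. By case (c), the corrected update (6) attains these larger ranges for all motions.

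To indicate the scale, take the values $m=5$, $D=\operatorname{diag}(17.4,18.85,20.3)$, $\Phi(x)=x$ and $h=0.01$ s used in [1], and choose $K=\operatorname{diag}(0.9,1,1.1)$. The leading terms in Theorem 6.1 are about $12$ and $33$ rad/s, compared with $\pi/h\approx314$ rad/s. These are evaluations of asymptotic formulas and are not certified bounds at this step size, where $\varepsilon$ is not small.

## 7. Conclusion

To remain stable under all motions of rate $W$, the discrete variational attitude and bias estimator needs a sampling frequency of order $W^{5/2}$, and a frequency of this order suffices. For the sampled complementary filter, the order is $W^{3/2}$. Sufficiently fast sampling gives convergence from almost all initial errors in a prescribed bounded set. At slower sampling, an arbitrarily small bias error can grow to a size independent of $h$. With a scalar bias gain, as used in [1], it can exceed any prescribed size once $h$ is small enough. The growth established here is slow, with a rate of order $W^{-2r}$, and a single correction to the bias update cancels the term responsible. The exact asymptotic constant for $W_*(h)$ and the critical rate of the corrected estimator remain open.
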